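# Differentially Private Stochastic Convex Optimization in General Norms: Cotype Governs the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

With smooth losses, differentially private stochastic convex optimization (DP-SCO) needs about $\sqrt d$ samples over the $\ell_p$ ball for every fixed $1<p\le 2$, but only about $\log d$ samples over the $\ell_1$ ball. This phase transition was found by Bassily, Guzmán and Nandi. We identify the property of a general norm that is responsible for it.

If the dual norm has finite cotype, then the full Euclidean lower bound holds, already for linear losses and with no logarithmic loss. This settles the minimax rate in every space with a regular dual. It also gives a dichotomy. Among the $d$-dimensional setups whose gradients lie in a given Banach space, the best rate is the Euclidean one if that space has finite cotype, and the $\ell_1$ rate, up to logarithmic factors, if it does not.

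These lower bounds do not follow from counting vertices. We construct a norm whose ball is far from every polytope with $\exp(d^{0.9})$ vertices, and for which logarithmically many samples suffice. Our main tool is a dimension-free inequality for posterior means of Gaussian vectors in spaces of finite cotype.

## 1 Introduction

In DP-SCO, an algorithm receives $n$ i.i.d. samples and must approximately minimize the expected value of a convex loss, subject to $(\varepsilon,\delta)$-differential privacy. For smooth losses over a $d$-dimensional unit ball, two rates are central:

$$
\mathsf r_2=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{d\min\{d,\log(1/\delta)\}}}{\varepsilon n}\Big\},\qquad
\mathsf r_1=\min\Big\{1,\ \frac1{\sqrt n}+\min\Big\{\frac{\sqrt d}{\varepsilon n},\frac1{(\varepsilon n)^{2/3}}\Big\}\Big\}.
$$

The first is the Euclidean rate [BST14, BFTT19]. The second is, up to logarithmic factors, the rate for the $\ell_1$ ball [TTZ15, AFKT21]. It remains useful when $d$ is far larger than $n$.

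Bassily, Guzmán and Nandi [BGN21] gave a nearly dimension-free algorithm for polytopes with few vertices. They gave a second algorithm, with a $\sqrt d$ dependence, for every space whose dual is $\kappa$-regular. For $\ell_p$ with $1<p<2$, they proved that $\sqrt d$ is necessary. Their proof uses the coordinates of $\ell_p$ and an explicit formula for the minimizer, so it leaves two questions open. What must a norm have in order to escape $\sqrt d$? Is their second algorithm optimal in all the spaces to which it applies?

We show that escaping $\sqrt d$ requires large copies of $\ell_\infty^m$ in the dual. It follows that their algorithm is nearly optimal in every space with a regular dual.

| Dual norm | Upper bound | Lower bound |
|---|---|---|
| cotype $q$, constant $\Lambda$ | depends on the space | $\Omega_{q,\Lambda}(\mathsf r_2)$ (Theorem 5.1) |
| $\kappa$-regular | $O_\kappa(\mathsf r_2)$ [GLLST23] | $\Omega_\kappa(\mathsf r_2)$ (Corollary 5.3) |
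| arbitrary | $\tilde O(\mathsf r_1)$ for $\ell_\infty^d$ [AFKT21] | $\tilde\Omega(\mathsf r_1)$ (Theorem 6.1) |

*Table 1. Excess risk for smooth losses over the unit ball, with $e^{-d}\le\delta\le n^{-2}$. Tildes hide polylogarithmic factors in $d$, $n$ and $1/\delta$.*

### 1.1 Overview of Results

*Duals of finite cotype.* Our main result is the lower bound $\Omega(\mathsf r_2)$ for every norm whose dual has finite cotype. No basis, symmetry or uniform convexity is assumed. Restricting to a Euclidean subspace would not suffice: cotype $q$ guarantees such a subspace only in dimension about $d^{2/q}$ [FLM77], which gives $d^{1/q}$ in place of $\sqrt d$.

The proof compares two measures of what an algorithm has learned about a Gaussian mean $\theta$. Let $Y$ be the posterior mean of $\theta$ given the output. Privacy forces the *Euclidean* norm of $Y$ to be small. Accuracy forces its *dual* norm to be comparable to that of $\theta$. In $\ell_\infty^d$ both can happen, because one coordinate carries the norm. Theorem 3.1 shows that under finite cotype there is a Gaussian, of dimension at least $d/2$, for which they cannot.

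*Arbitrary norms.* No norm has a rate better than $\mathsf r_1$, up to logarithmic factors. With the Maurey–Pisier theorem, this gives the dichotomy stated in the abstract (Theorem 6.2).

*Dimension-free rates without polytopes.* One might expect few vertices to be the only way to avoid $\sqrt d$. Theorem 7.1 refutes this. It also separates pure from approximate privacy exponentially for smooth optimization over a norm ball.

We do not determine the rate of every individual norm. For $\ell_p$ with $p>2$, for instance, it can exceed $\mathsf r_2$.

*Other Related Work.* Gopi et al. [GLLST23] give upper bounds in general norms. Kattis and Nikolov [KN17] and Lyu and Talwar [LT25] prove geometric lower bounds for estimating means and answering queries. Such bounds do not transfer to linear optimization, as the $\ell_1$ setup shows. Voitovych et al. [VHA+25] prove tracing and privacy lower bounds in $\ell_p$ setups. Section 4 adapts the fingerprinting method [BUV14, DSSUV15, KLSU19] and the group privacy argument of [SU16].

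The closest geometric work concerns Pisier's dichotomy problem [Pis81, ST18]. It asks whether a ball whose dual has finite cotype needs exponentially many vertices to be approximated by a polytope. Maurey proved this under a type assumption, and a version with logarithmic loss appears in [Pis81]. The problem was recently settled in [PD26]. Its conclusion also follows from Theorem 3.1 (Remark 3.7), and we claim no novelty for that consequence. Our proofs do not use [PD26]. By Theorem 7.1, a lower bound on the number of vertices does not by itself give a polynomial lower bound under approximate privacy.

## 2 Preliminaries

The letters $c,C,C_1,\dots$ denote positive absolute constants, and logarithms are natural. On $\mathbb R^k$, $|\cdot|$ is the Euclidean norm, $P_V$ is the orthogonal projection onto $V$, and $g$ is a standard Gaussian vector. We write $w(T)=\mathbb E\max_{x\in T}\langle x,g\rangle$ and $\|h\|_{L_2}=(\mathbb E|h|^2)^{1/2}$.

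**Normed Spaces and Cotype.** Let $(\mathbf E,\|\cdot\|)$ be a $d$-dimensional normed space with unit ball $\mathcal X$ and dual norm $\|y\|_*=\max_{x\in\mathcal X}\langle x,y\rangle$. The dual has *cotype* $q\in[2,\infty)$ with constant $\Lambda\ge1$ if, for all finite sequences $(y_i)$ and independent uniform signs $\xi_i$,

$$
\Big(\sum_i\|y_i\|_*^q\Big)^{1/q}\le\Lambda\,\mathbb E\Big\|\sum_i\xi_iy_i\Big\|_* .
$$

The dual is *$\kappa$-regular* [JN08] if there are $\kappa_+\in[1,\kappa]$ and a norm $\|\cdot\|_+$ such that $\frac12\|\cdot\|_+^2$ is $\kappa_+$-smooth with respect to $\|\cdot\|_+$, and $\|y\|_*^2\le\|y\|_+^2\le(\kappa/\kappa_+)\|y\|_*^2$.

We use three classical facts.

**Fact 2.1** (Maurey–Pisier [MP76]; Dvoretzky, see [Pis89]).

(a) For every $m$ there are $q,\Lambda$ such that every normed space with no subspace 2-isomorphic to $\ell_\infty^m$ has cotype $q$ with constant $\Lambda$.

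(b) For all $d$ and $\zeta>0$, every infinite-dimensional Banach space contains a $(1+\zeta)$-isomorphic copy of $\ell_2^d$. If it has no finite cotype, it also contains such a copy of $\ell_\infty^d$.

**Fact 2.2** (Sudakov, see [Pis89]). If the points of a finite set $T\subset\mathbb R^k$ are at Euclidean distance at least $r$ from each other, then $w(T)\ge cr\sqrt{\log\#T}$.

**Fact 2.3** (Figiel–Tomczak-Jaegermann and Pisier, see [Pis89]). For every $k\le d$ there is an injective linear map $U:\mathbb R^k\to\mathbf E$ with $\mathbb E\|Ug\|_*=1$ and $\mathbb E\|g\|_X\le Ck\log(2k)$. Here $\|\cdot\|_X$ is the norm with unit ball $X=U^\top\mathcal X$.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal O]+\delta$$
for all events $\mathcal O$ and all datasets $S,S'$ differing in one entry. For datasets differing in $J$ entries, the inequality then holds with parameters $(J\varepsilon,Je^{J\varepsilon}\delta)$. This is called *group privacy*.

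**Differentially Private Stochastic Convex Optimization.** Given a loss $f(x,z)$ and a distribution $\mathcal D$, let $F_{\mathcal D}(x)=\mathbb E_{z\sim\mathcal D}f(x,z)$. Define

$$
\mathcal R^{\rm sm}(\mathbf E)=\sup_f\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \Big(\mathbb E_{S\sim\mathcal D^n,\mathcal A}F_{\mathcal D}(\mathcal A(S))-\min_{\mathcal X}F_{\mathcal D}\Big).
$$

Here $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms with output in $\mathcal X$. The losses are convex on $\mathcal X$ and satisfy $\|\nabla f(x,z)\|_*\le1$ and $\|\nabla f(x,z)-\nabla f(x',z)\|_*\le\|x-x'\|$.

Allowing only linear losses defines $\mathcal R^{\rm lin}$, and dropping smoothness defines $\mathcal R^{\rm Lip}$. Thus $\mathcal R^{\rm lin}\le\mathcal R^{\rm sm}\le\mathcal R^{\rm Lip}$. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le n^{-2}$.

## 3 Posterior Means of Gaussian Vectors under Finite Cotype

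For a random vector $Y\in\mathbb R^k$, write $Y\preceq\lambda g$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(\lambda g)$ for every convex $\varphi:\mathbb R^k\to\mathbb R$. Jensen's inequality and the symmetry of $g$ give three rules:

- Every conditional expectation of $g$ is $\preceq g$.
- If $Y_j\preceq g$ for all $j$ and $\sum_j|c_j|\le\lambda$, then $\sum_jc_jY_j\preceq\lambda g$, whatever the joint law of the $Y_j$.
- The relation $\preceq\lambda g$ is preserved under mixtures.

**Theorem 3.1.** *Suppose $\|\cdot\|_*$ has cotype $q$ with constant $\Lambda$. There are $k\ge d/2$ and a linear map $U:\mathbb R^k\to\mathbf E$ with $\frac12\le\mathbb E\|Ug\|_*\le1$ such that every $Y\preceq g$ satisfies*

$$
\mathbb E\|UY\|_*\le C(q\Lambda)^5\Big(\frac{\mathbb E|Y|^2}{k}\Big)^{1/(2q)} .
$$

We first choose $U$ so that the inequality holds for the vectors $Y=P_Vg$. The main work is to pass from these to arbitrary $Y$. We do this by bounding the best constant in the inequality by half of itself plus a term that involves only projections.

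### 3.1 Choice of the Gaussian

**Lemma 3.2.** *There are $k\ge d/2$ and an injective $U:\mathbb R^k\to\mathbf E$ such that $\frac12\le\mathbb E\|Ug\|_*\le1$ and, for every subspace $V$,*
$$\mathbb E\|UP_Vg\|_*\le\Lambda(2\dim V/d)^{1/q}.$$

*Proof.* We start from the classical $\ell$-position. Let $U_0:\mathbb R^d\to\mathbf E$ maximize $|\det U_0|$ subject to $\mathbb E\|U_0g\|_*\le1$. Comparing it with a rescaling of $U_0(I+tP_W)$, for $t>0$, gives
$$(1+t)^{\dim W}\le(1+t\,\mathbb E\|U_0P_Wg\|_*)^d.$$
Letting $t\to0$ yields $\mathbb E\|U_0P_Wg\|_*\ge\dim W/d$ for every subspace $W$. By Jensen's inequality, also $\mathbb E\|U_0P_Wg\|_*\le1$.

Call $V$ *heavy* if $(\mathbb E\|U_0P_Vg\|_*)^q>2\Lambda^q\dim V/d$. Take a maximal family $(V_j)$ of mutually orthogonal heavy subspaces. The vectors $U_0P_{V_j}g$ are independent and symmetric, so Jensen's inequality and cotype give

$$
\Big(\sum_j(\mathbb E\|U_0P_{V_j}g\|_*)^q\Big)^{1/q}\le\Lambda\,\mathbb E\Big\|\sum_jU_0P_{V_j}g\Big\|_*\le\Lambda .
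$$

Hence $\sum_j\dim V_j\le d/2$. The orthogonal complement $W$ of all the $V_j$ contains no heavy subspace. Let $U$ be the restriction of $U_0$ to $W\cong\mathbb R^k$. ∎

For the rest of this section, fix this $U$ and set

$$
X=U^\top\mathcal X,\qquad \|y\|_U=\|Uy\|_*=\max_{x\in X}\langle x,y\rangle,\qquad a=\frac1{2q},\qquad b=2\Lambda k^{-a}.
$$

The norm $\|\cdot\|_U$ has cotype $q$ with constant $\Lambda$, and

$$
\mathbb E\|P_Vg\|_U\le b(\dim V)^a\quad\text{for all }V. \tag{1}
$$

Let $R=\max_{x\in X}|x|=\max_{|u|=1}\|u\|_U$. Let $A$ be the least constant such that $\mathbb E\|Y\|_U\le A(\mathbb E|Y|^2)^a$ for all $Y\preceq g$. It is finite, because $\mathbb E\|Y\|_U\le\min\{1,R\|Y\|_{L_2}\}$ and $a\le1/4$. By scaling,

$$
Y\preceq\lambda g\quad\Longrightarrow\quad\mathbb E\|Y\|_U\le A\lambda^{1-2a}(\mathbb E|Y|^2)^a. \tag{2}
$$

Applying (1) and (2) to one-dimensional projections of $g$ gives $R\le2b$ and $R\le2A$. Our goal is to prove $A\le C(q\Lambda)^4b$.

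### 3.2 Nets and Approximate Linearization

**Lemma 3.3.** *Let $s>0$.*

*(a) If a random variable $O$, jointly distributed with $g$, takes at most $e^s$ values, then $\mathbb E\,|\mathbb E[g\mid O]|^2\le2s$.*

*(b) If $T\subset X$ and $\#T\le e^s$, then $w(T)\le A(2s)^a$.*

*(c) There is a set $\mathcal N_s\subset X$ with $\#\mathcal N_s\le e^s$ such that every point of $X$ is within Euclidean distance $C_1As^{a-1/2}$ of $\mathcal N_s$. Here $C_1\ge2$.*

*Proof.* (a) Let $\mathcal E$ be an event of probability $\pi>0$ and $u$ a unit vector. Jensen's inequality gives $\exp(t\langle u,\mathbb E[g\mid\mathcal E]\rangle)\le e^{t^2/2}/\pi$. Optimizing over $t$ and $u$ yields $|\mathbb E[g\mid\mathcal E]|^2\le2\log(1/\pi)$. Averaging over the values of $O$ gives twice its entropy, which is at most $2s$.

(b) Let $O\in T$ maximize $\langle\cdot,g\rangle$. Then $w(T)=\mathbb E\langle O,\mathbb E[g\mid O]\rangle\le\mathbb E\|\mathbb E[g\mid O]\|_U$. Now apply (a) and (2).

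(c) For $s<1$, take $\{0\}$ and use $R\le2A$. For $s\ge1$, take a maximal $r$-separated subset of $X$, where $r=C_1As^{a-1/2}$. If it had more than $e^s$ points, we could apply (b) and Fact 2.2 to $\lceil e^s\rceil\le e^{2s}$ of them. This would give $cr\sqrt s\le A(4s)^a$, which is false for large $C_1$. ∎

On the cube $\{\pm1\}^m$ or on Gaussian space, let $N_t$ be the noise operator. It multiplies the degree-$j$ Walsh or Hermite component of a function by $t^j$. For $|t|\le1$, each value of $N_th$ is an average of values of $h$. Let $\Pi$ be the projection onto degree one. The next lemma is the device used in Bourgain and Milman's proof of Pisier's inequality [BM87].

**Lemma 3.4.** *For each integer $\ell\ge1$ there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, with the following property. The operator $\mathcal K_\ell=\int N_t\,d\mu(t)$ satisfies $\Pi\mathcal K_\ell=\Pi$ and*

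$$
\|\mathcal K_\ell h-\Pi h\|_{L_2}\le\ell2^{-\ell}\|h\|_{L_2}
$$

*for all square-integrable $\mathbb R^k$-valued functions $h$.*

*Proof.* Bernstein's inequality gives $|P'(0)|\le2\ell\max_{|t|\le1/2}|P(t)|$ for polynomials $P$ of degree at most $\ell$. By the Hahn–Banach theorem, $P\mapsto P'(0)$ is represented by a measure $\mu$ of total variation at most $2\ell$. The moment $\int t^j\,d\mu$ equals $1$ for $j=1$ and vanishes for the other $j\le\ell$. For $j>\ell$, its absolute value is at most $2\ell2^{-j}\le\ell2^{-\ell}$. Parseval's identity finishes the proof. ∎

### 3.3 Using Cotype

Fix an integer $m\ge2$ and put $\tau=50q\Lambda m^{-a}\log m$. The next lemma is the main step. It says that a short vector in the convex hull of few points of $X$ cannot correlate well with $g$.

**Lemma 3.5.** *Let $T\subset X$ with $\#T\le e^s$, and let $\phi:\mathbb R^k\to\operatorname{conv}T$ be measurable. Then*

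$$
\mathbb E\langle\phi(g),g\rangle\le\sqrt{2ms}\,\|\phi\|_{L_2}+\tau As^a .
$$

*Proof.* Choose measurably a distribution on $T$ with mean $\phi(g)$. Given $g$, draw $2m$ independent points $x_1^\pm,\dots,x_m^\pm$ from it. For $\xi\in\{\pm1\}^m$, define

$$
y(\xi)=\mathbb E\big[g\mid x_1^{\xi_1},\dots,x_m^{\xi_m}\big],\qquad y_i=2^{-m}\sum_\xi\xi_i\,y(\xi).
$$

Each $y(\xi)$ is $\preceq g$, and $\mathbb E|y(\xi)|^2\le2ms$ by Lemma 3.3(a). Also, $\Pi y(\xi)=\sum_i\xi_iy_i$.

*Lower bound on the $y_i$.* If $\xi_i=+1$, then $x_i^+$ is among the conditioning variables, so
$$\mathbb E\langle x_i^+,y(\xi)\rangle=\mathbb E\langle x_i^+,g\rangle=\mathbb E\langle\phi(g),g\rangle.$$
If $\xi_i=-1$, then $x_i^+$ and $y(\xi)$ are independent given $g$, so
$$\mathbb E\langle x_i^+,y(\xi)\rangle=\mathbb E\langle\phi(g),y(\xi)\rangle\le\sqrt{2ms}\,\|\phi\|_{L_2}.$$
Since $x_i^+\in X$, we have $\langle x_i^+,y_i\rangle\le\|y_i\|_U$. Now let $\xi$ be uniform and independent of everything else. Averaging over $i$ and using cotype,

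$$
\mathbb E\langle\phi(g),g\rangle-\sqrt{2ms}\,\|\phi\|_{L_2}\le\frac2m\sum_i\mathbb E\|y_i\|_U\le2\Lambda m^{-1/q}\,\mathbb E\|\Pi y(\xi)\|_U. \tag{3}
$$

*Upper bound on their signed sum.* Let $\ell=\lceil2q\log m\rceil$ and write $\Pi y=\mathcal K_\ell y+\Delta$. Each value of $\mathcal K_\ell y$ is a combination of the vectors $y(\xi')$ whose coefficients have absolute sum at most $2\ell$. By (2),
$$\mathbb E\|\mathcal K_\ell y(\xi)\|_U\le2\ell A(2ms)^a.$$

The coefficients in $\Pi y(\xi)=2^{-m}\sum_{\xi'}\langle\xi,\xi'\rangle y(\xi')$ have absolute sum at most $\sqrt m$. Hence $\Delta(\xi)\preceq(\sqrt m+2\ell)g$. Lemma 3.4 gives $\mathbb E|\Delta(\xi)|^2\le\ell^24^{-\ell}\cdot2ms$. Since $4^{-a\ell}\le1/m$, inequality (2) yields

$$
\mathbb E\|\Delta(\xi)\|_U\le A(\sqrt m+2\ell)\,4^{-a\ell}(2ms)^a\le3\ell A(2ms)^a .
$$

The right side of (3) is therefore at most $10\ell\Lambda m^{-2a}A(2ms)^a$. This is at most $\tau As^a$, because $\ell\le4q\log m$. ∎

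**Lemma 3.6.** *Let $s\ge1$. Let $T=-T\subset X$ satisfy $\#T\le e^s$ and $\max_{x\in T}|x|\le r$. For every integer $\ell\ge1$,*

$$
w(T)\le2b(9ms)^a+2\sqrt{2ms}\,\ell2^{-\ell}r+4\ell\tau As^a .
$$

*Proof.* Let $\psi(g)\in T$ maximize $\langle\cdot,g\rangle$, and set $B=\mathbb E[\psi(g)g^\top]$. For every orthogonal matrix $O$,
$$\operatorname{tr}(O^\top B)=\mathbb E\langle\psi(g),Og\rangle\le w(T).$$
Thus the singular values of $B$ sum to at most $w(T)$.

Put $N=\lceil8ms\rceil\le9ms$. Let $V$ be spanned by the top $\min\{N,k\}$ right singular vectors of $B$, and let $Q=I-P_V$. Then the Frobenius norm of $BQ$ is at most $w(T)/\sqrt N$. By (1),

$$
w(T)=\mathbb E\langle\psi(g),P_Vg\rangle+\operatorname{tr}(BQ)\le bN^a+\operatorname{tr}(BQ).
$$

The function $\psi'(g)=\mathbb E[\psi(g)\mid Qg]$ takes values in $\operatorname{conv}T$, and $\Pi\psi'(g)=BQg$. Since $T$ is symmetric, $\phi=\mathcal K_\ell\psi'/(2\ell)$ also takes values in $\operatorname{conv}T$. Lemma 3.4 gives

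$$
2\ell\,\mathbb E\langle\phi(g),g\rangle=\operatorname{tr}(BQ),\qquad2\ell\|\phi\|_{L_2}\le w(T)/\sqrt N+\ell2^{-\ell}r .
$$

By Lemma 3.5,
$$\operatorname{tr}(BQ)\le\tfrac12w(T)+\sqrt{2ms}\,\ell2^{-\ell}r+2\ell\tau As^a.$$
Substitute this in the bound on $w(T)$ and rearrange. ∎

### 3.4 Proof of Theorem 3.1

Let $Y\preceq g$ and $s=\mathbb E|Y|^2$. If $s<1$, then $\mathbb E\|Y\|_U\le R\sqrt s\le2bs^a$. Suppose now that $s\ge1$, and put $M=(16C_1)^{1/a}$.

Given $x\in X$, let $x_1$ be a nearest point of $\mathcal N_{Ms}$. Let $x_0=x_0(x_1)$ be a point of $\mathcal N_{s/M}$ nearest to $x_1$. The set

$$
T=\{\pm\tfrac12(x_1-x_0(x_1)):x_1\in\mathcal N_{Ms}\}\subset X
$$

has at most $e^{2Ms}$ points, each of length at most $C_1A(s/M)^{a-1/2}$. Decompose $x=x_0+(x_1-x_0)+(x-x_1)$. We use $Y\preceq g$ on the first two parts and Cauchy–Schwarz on the third:

$$
\mathbb E\|Y\|_U\le w(\mathcal N_{s/M})+2w(T)+C_1A(Ms)^{a-1/2}\sqrt s .
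$$

The first and last terms are each at most $As^a/8$, by Lemma 3.3(b), the choice of $M$, and $a\le1/4$. Lemma 3.6, with $2Ms$ in place of $s$, gives

$$
2w(T)\le\Big[4(18mM)^ab+8C_1\sqrt m\,M\ell2^{-\ell}A+8(2M)^a\ell\tau A\Big]s^a .
$$

Choose $\ell=\lceil C_2\log(mM)\rceil$, so that the second term in brackets is at most $A/8$. Choose $m=\lceil u^{2q}\rceil$ with $u=(C_3q\Lambda)^4$. Then $\log m$ and $\ell$ are both $O(q\log u)$, and $(2M)^a=O(1)$. Hence

$$
8(2M)^a\ell\tau=O\big(\Lambda q^3u^{-1}\log^2u\big)=O\big(u^{-1/4}\log^2u\big),
$$

which is at most $1/8$ when $C_3$ is large.

For every $s$, we have shown that $\mathbb E\|Y\|_U\le\big(A/2+4(18mM)^ab\big)s^a$. Since $A$ is finite and minimal,
$$A\le8(18mM)^ab\le C(q\Lambda)^4b.$$
Substituting $b=2\Lambda k^{-a}$ proves the theorem. ∎

**Remark 3.7.** Suppose that a polytope $P$ with $K$ vertices satisfies $P\subset\mathcal X\subset2P$. Lemma 3.3(b) gives $\frac14\le A(2\log K)^a$, so $\log K\ge(q\Lambda)^{-Cq}d$. This is the statement of Pisier's dichotomy [PD26].

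## 4 Posterior Means under Differential Privacy

Let $\theta,g_1,\dots,g_{n_0}$ be independent standard Gaussian vectors in $\mathbb R^k$. Put $z_i=\theta+g_i$, let $Z=(z_1,\dots,z_{n_0})$, and let $\bar z$ be the average of the $z_i$. Gaussian conditioning gives

$$
\mathbb E[\theta\mid Z]=\frac{n_0}{n_0+1}\,\bar z=\mathbb E\Big[\sum_ig_i\ \Big|\ Z\Big]. \tag{4}
$$

**Lemma 4.1.** *Let $1\le L\le k$, let $\mathcal M$ be $(L,\beta)$-DP, and let $Y=\mathbb E[\theta\mid\mathcal M(Z)]$. Then*
$$\mathbb E|Y|^2\le4Ln_0^2+20kn_0(e^{-L}+\beta).$$

*Proof.* Let $s=\mathbb E|Y|^2$. By (4), $s=\mathbb E\langle Y,\theta\rangle=\sum_i\mathbb E\langle Y,g_i\rangle$.

The vector $Y$ is a fixed function of the output of $\mathcal M$. Let $Y'$ be the same function of the output when $z_i$ is replaced by $0$. Then $Y'$ is independent of $g_i$, so $\Pr[\langle Y',g_i\rangle>2\sqrt L|Y'|]\le e^{-2L}$. Applying privacy conditionally on $(\theta,Z)$,
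$$\Pr[\langle Y,g_i\rangle>2\sqrt L|Y|]\le e^{-L}+\beta.$$

Let $\Xi=(|Y|^2+|g_i|^2)/2$, which is at least $\langle Y,g_i\rangle$. Since $Y\preceq g$, convexity gives $\mathbb Ee^{\Xi/4}\le\mathbb Ee^{|g|^2/4}=2^{k/2}$. Hence $\mathbb E(\Xi-6k)_+\le4e^{-k}$, and

$$
\mathbb E\langle Y,g_i\rangle\le2\sqrt{Ls}+6k(e^{-L}+\beta)+4e^{-k}\le2\sqrt{Ls}+10k(e^{-L}+\beta).
$$

Sum over $i$ and use $2n_0\sqrt{Ls}\le s/2+2Ln_0^2$. ∎

Our hard distributions are the following. For $p\in(0,1]$, let $\mathcal D_Z$ put mass $p/n_0$ on each $z_i$ and mass $1-p$ on $0$.

**Proposition 4.2.** *Let $\eta\in(0,1)$ and $L=\min\{\log(1/\delta),\eta k/8\}$. Suppose that $L\ge4\log(120/\eta)$. There are $n_0\ge1$ and*

$$
p_0\ge c\min\Big\{1,\frac{\sqrt{\eta kL}}{\varepsilon n}\Big\}
$$

*such that the following holds for all $p\le p_0$. If $\hat x$ is the output of an $(\varepsilon,\delta)$-DP algorithm on $S\sim\mathcal D_Z^n$, then $Y=\mathbb E[\theta\mid\hat x]$ satisfies $\mathbb E|Y|^2\le\eta k$.*

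*Proof.* Set

$$
n_0=\min\Big\{n,\Big\lfloor\sqrt{\eta k/(8L)}\Big\rfloor\Big\},\qquad j=\frac L{4\varepsilon},\qquad p_0=\min\Big\{1,\frac{e^{-5}jn_0}{n}\Big\}.
$$

If $n_0=n$, then $p_0\ge e^{-5}$, because $j\ge1$. Otherwise $n_0\ge\frac12\sqrt{\eta k/(8L)}$. In both cases $p_0$ has the stated size.

View sampling followed by the algorithm as a mechanism with input $Z$. With the sampled indices held fixed, changing $z_i$ changes at most $J$ samples, where $J\sim\mathrm{Bin}(n,p/n_0)$. Since $\mathbb EJ\le e^{-5}j$, the Chernoff bound gives
$$\Pr[J>j]\le(e\,\mathbb EJ/j)^j\le e^{-4j}\le e^{-L}.$$
By group privacy, the mechanism is $(L,\beta)$-DP with $\beta=e^{L/4}\delta n/n_0+e^{-L}$.

We have $n\delta\le\sqrt\delta\le e^{-L/2}$. Also $n_0e^{-L}\le e^{-L/2}$, because either $e^{-L}=\delta$ or $n_0=1$. Therefore $n_0(e^{-L}+\beta)\le3e^{-L/4}$. Lemma 4.1 gives $\mathbb E|Y|^2\le\eta k/2+60ke^{-L/4}\le\eta k$. ∎

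By (4), this also controls what the output reveals about $\bar z$:

$$
\mathbb E[\bar z\mid\hat x]=(1+1/n_0)\,Y. \tag{5}
$$

**Clipping.** Gradients must be bounded, so we clip them. Let $U:\mathbb R^k\to\mathbf E$ satisfy $\mathbb E\|Ug\|_*\le1$, and let $\rho>0$. Define

$$
\mathrm{cl}(z)=\frac{Uz}{\max\{\rho,\|Uz\|_*\}},\qquad v=\frac1{n_0}\sum_i\mathrm{cl}(z_i).
$$

Considering one-dimensional projections of $g$ shows that $\|Uy\|_*\le\sqrt{\pi/2}\,|y|$. The Gaussian Poincaré inequality then gives $\mathbb E\|Ug\|_*^2\le1+\pi/2<3$. Each $z_i$ has the law of $\sqrt2g$, and $(t-1)_+\le t^2/4$. Hence

$$
\mathbb E\|v-U\bar z/\rho\|_*\le\mathbb E(\|Uz_1\|_*/\rho-1)_+\le\frac3{2\rho^2}. \tag{6}
$$

The following standard bound supplies the term $1/\sqrt n$. It also covers the cases where $L$ is too small for Proposition 4.2.

**Lemma 4.3.** *Every $\mathbf E$ satisfies $\mathcal R^{\rm lin}(\mathbf E)\ge c\min\{1,\frac1{\sqrt n}+\frac1{\varepsilon n}\}$.*

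*Proof.* Fix $u$ with $\|u\|_*=1$, and let $f(x,z)=-z\langle x,u\rangle$ for $z\in\{0,\pm1\}$. Under two distributions with means $\pm p$, the excess risks are $p(1\mp\langle x,u\rangle)$. If the two output laws are within total variation distance $1/2$, one of the expected excess risks is at least $p/2$.

For distributions on $\{\pm1\}$, this holds with $p=1/(4\sqrt n)$ by Pinsker's inequality. For distributions on $\{0,1\}$ and $\{0,-1\}$, the datasets can be coupled to differ in $np$ entries on average. Privacy then bounds the distance by $np(2\varepsilon+\delta)$. This is at most $1/2$ for $p=\frac16\min\{1,\frac1{\varepsilon n}\}$. ∎

## 5 Differentially Private SCO: Duals of Finite Cotype

**Theorem 5.1** (Lower Bound under Finite Cotype). *If $\|\cdot\|_*$ has cotype $q$ with constant $\Lambda$, then*

$$
\mathcal R^{\rm lin}(\mathbf E)\ge(q\Lambda)^{-Cq}\,\mathsf r_2 .
$$

*Proof.* Take $k$ and $U$ from Theorem 3.1. With $\eta=(q\Lambda)^{-C_4q}$ and $C_4$ large, that theorem gives

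$$
Y\preceq g,\quad\mathbb E|Y|^2\le\eta k\quad\Longrightarrow\quad\mathbb E\|UY\|_*\le\tfrac18. \tag{7}
$$

Let $L$ be as in Proposition 4.2. If $L<4\log(120/\eta)$, then either $n\le(120/\eta)^2$ or $d\le64\eta^{-1}\log(120/\eta)$. In both cases Lemma 4.3 already gives the bound $c\eta^2\mathsf r_2$.

Otherwise, take $p=p_0$, $\rho=32$ and $f(x,z)=-\langle x,\mathrm{cl}(z)\rangle$. The excess risk of an output $\hat x$ under $\mathcal D_Z$ is $p(\|v\|_*-\langle\hat x,v\rangle)$.

The vector $\bar z$ is Gaussian with covariance $(1+1/n_0)I$, so $\mathbb E\|U\bar z\|_*\ge\frac12$. The posterior mean $Y=\mathbb E[\theta\mid\hat x]$ satisfies $Y\preceq g$. By (5), Proposition 4.2 and (7),

$$
\mathbb E\langle\hat x,U\bar z\rangle=(1+1/n_0)\,\mathbb E\langle\hat x,UY\rangle\le2\,\mathbb E\|UY\|_*\le\tfrac14 .
$$

Using (6) twice, the excess risk averaged over $Z$ is at least
$$\frac p{32}\Big(\frac12-\frac14-\frac3{32}\Big)\ge\frac p{256}.$$
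Some fixed $Z$ attains at least this average. Since $k\ge d/2$ and $L\ge\frac\eta{16}\min\{d,\log(1/\delta)\}$,

$$
p\ge c\eta\min\Big\{1,\frac{\sqrt{d\min\{d,\log(1/\delta)\}}}{\varepsilon n}\Big\}.
$$

Combining this with Lemma 4.3 proves the theorem. ∎

The constant must decay at least exponentially in $q$. Indeed, $\ell_\infty^d$ has cotype $q=\log d$ with $\Lambda=O(1)$, while the privacy cost of linear optimization over the $\ell_1$ ball is $O(\log d/(\varepsilon n))$. For $\ell_p$ itself, the factor $p-1$ in [BGN21] is better than our constant.

Fact 2.1(a) turns the theorem into a statement about every norm.

**Corollary 5.2.** *For every $m$ there is $c_m>0$ such that every finite-dimensional $\mathbf E$ satisfies one of the following: its dual contains a 2-isomorphic copy of $\ell_\infty^m$, or $\mathcal R^{\rm lin}(\mathbf E)\ge c_m\mathsf r_2$.*

**Corollary 5.3** (Regular Duals). *If $\|\cdot\|_*$ is $\kappa$-regular and $\delta\ge e^{-d}$, then $\mathcal R^{\rm lin}(\mathbf E)$, $\mathcal R^{\rm sm}(\mathbf E)$ and $\mathcal R^{\rm Lip}(\mathbf E)$ are all $\Theta_\kappa(\mathsf r_2)$.*

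*Proof.* By induction on the number of vectors, regularity gives $\mathbb E\|\sum_i\xi_iy_i\|_*^2\le\kappa\sum_i\|y_i\|_*^2$. The space $\ell_\infty^{2^j}$ contains $j$ unit vectors all of whose signed sums have norm $j$. So the dual contains no 2-isomorphic copy of it when $j>4\kappa$, and Corollary 5.2 gives the lower bound.

For the upper bound we use [GLLST23, Theorem 4]. It states that if some function is 1-strongly convex with respect to $\|\cdot\|$ and has range $\Theta$ on $\mathcal X$, then
$$\mathcal R^{\rm Lip}(\mathbf E)=O\Big(\sqrt\Theta\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\Big)\Big).$$
By the duality between smoothness and strong convexity, $\kappa$ times the convex conjugate of $\frac12\|\cdot\|_+^2$ is such a function, with $\Theta\le\kappa/2$. ∎

In particular, for fixed $\kappa$, the rate of the linear-time algorithm of [BGN21] is optimal up to logarithmic factors in every space with a $\kappa$-regular dual.

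## 6 Differentially Private SCO: Arbitrary Norms

**Theorem 6.1** (Lower Bound for Every Norm). *Every $d$-dimensional $\mathbf E$ satisfies $\mathcal R^{\rm sm}(\mathbf E)\ge c\,\mathsf r_1/\log^2(2d)$.*

*Proof.* Let $k=\min\{d,\lfloor(\varepsilon n)^{2/3}\rfloor\}$ and $\eta=1/32$. If the hypothesis of Proposition 4.2 fails, then one of $n$, $d$, $\varepsilon n$ is bounded by an absolute constant, and Lemma 4.3 suffices. Assume that it holds. In particular, $k\ge256$.

Take $U$ and $X$ from Fact 2.3, and let $D=Ck\log(2k)$ be its bound on $\mathbb E\|g\|_X$. Set

$$
p=\min\{p_0,1/k\},\qquad\rho=\frac{768D}k,\qquad t=\frac p{2\rho},\qquad\mu=8Dt=\frac{pk}{192},
$$

and consider the loss

$$
f(x,z)=\frac\mu2|U^\top x|^2-\frac12\langle x,\mathrm{cl}(z)\rangle .
$$

It is 1-Lipschitz and 1-smooth on $\mathcal X$, because $\|UU^\top x\|_*\le2\|x\|$ and $\mu\le1/192$.

Let $G(u)=\frac\mu2|u|^2-t\langle u,\bar z\rangle$ for $u\in X$. By (6), replacing $F_{\mathcal D_Z}(x)$ with $G(U^\top x)$ changes the expected excess risk by at most $3t/\rho=tk/(256D)$.

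By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both $\|\bar z\|_X\le8D$ and $|\bar z|^2\ge k/2$. On this event, $(t/\mu)\bar z\in X$. Since also $G(0)=0$,
$$\mathbb E\min_XG\le-\frac{t^2k}{8\mu}.$$
For the output $\hat x$, we condition on $\hat x$ and complete the square. By (5) and Proposition 4.2,

$$
\mathbb E\,G(U^\top\hat x)\ge-\frac{t^2}{2\mu}\,\mathbb E\big|\mathbb E[\bar z\mid\hat x]\big|^2\ge-\frac{t^2k}{16\mu}.
$$

The difference is $t^2k/(16\mu)=tk/(128D)$. So the expected excess risk is at least $tk/(256D)\ge cp/\log^2(2k)$. Our choice of $k$ ensures $\sqrt k/(\varepsilon n)\le1/k$, and hence $p\ge c\sqrt k/(\varepsilon n)$. Lemma 4.3 supplies the term $1/\sqrt n$. ∎

For an infinite-dimensional Banach space $\mathbf B$, let $\mathcal R_{\mathbf B}$ be the infimum of $\mathcal R^{\rm sm}(\mathbf E)$ over all $d$-dimensional $\mathbf E$ whose dual is isometric to a subspace of $\mathbf B$.

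**Theorem 6.2** (Dichotomy). *Let $e^{-d}\le\delta\le n^{-2}$. If $\mathbf B$ has finite cotype, then $\mathcal R_{\mathbf B}=\Theta_{\mathbf B}(\mathsf r_2)$. Otherwise, $\mathcal R_{\mathbf B}=\tilde\Theta(\mathsf r_1)$.*

*Proof.* Cotype passes to subspaces, so the lower bounds follow from Theorems 5.1 and 6.1.

By Fact 2.1(b), $\mathbf B$ contains a 2-isomorphic copy of $\ell_2^d$. This copy is 4-regular, so Corollary 5.3 gives $\mathcal R_{\mathbf B}=O(\mathsf r_2)$.

Suppose that $\mathbf B$ has no finite cotype. For every $\zeta>0$, Fact 2.1(b) gives an admissible $\mathbf E$ with $B_1^d\subset\mathcal X\subset(1+\zeta)B_1^d$, where $B_1^d$ is the $\ell_1$ ball. Its losses are 1-Lipschitz and 1-smooth in the $\ell_1$ norm, and restricting to $B_1^d$ costs at most $\zeta$. Hence $\mathcal R_{\mathbf B}\le\mathcal R^{\rm sm}(\ell_1^d)$, which is $\tilde O(\mathsf r_1)$ by [AFKT21]. ∎

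## 7 A Dimension-Free Setup Far from Every Small Polytope

**Theorem 7.1.** *For all large $d$ there is a $d$-dimensional space $\mathbf E$ with the following properties.*

*(a) Every polytope $P$ with $P\subset\mathcal X\subset\frac12d^{1/100}P$ has at least $\exp(d^{0.9})$ vertices.*

*(b) If $\delta=0$ and $\varepsilon n<d^{0.9}$, then $\mathcal R^{\rm lin}(\mathbf E)\ge1/4$.*

*(c) If $\delta>0$, then*
$$\mathcal R^{\rm sm}(\mathbf E)=O\Big(d^{-1/100}+\Big(\frac{\log(dn/\delta)}{\varepsilon n}\Big)^{1/3}\Big).$$

Let $h=\lceil d^{1/100}\rceil$ and $K=\lfloor\exp(d/(16h^8))\rfloor$. For large $d$, we have $K/(2h)\ge\exp(d^{0.9})$. Hoeffding's inequality and a union bound give $\sigma_1,\dots,\sigma_K\in\{\pm1\}^d$ with $|\langle\sigma_i,\sigma_j\rangle|\le d/(2h^4)$ for $i\ne j$. Define $\mathbf E$ by

$$
\mathcal X=\operatorname{conv}\mathcal V,\qquad\mathcal V=\{\pm e_i:i\le d\}\cup\{\pm(h/d)\sigma_j:j\le K\}.
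$$

*Proof of (a) and (b).* Put $\theta_j=\sigma_j/h$. Its inner product is $1$ with $(h/d)\sigma_j$, and at most $1/h$ with every other point of $\mathcal V$. Thus $\|\theta_j\|_*=1$.

Write $x\in\mathcal X$ as a convex combination of $\mathcal V$. If $\langle x,\theta_j\rangle\ge2/h$, then the weight on $(h/d)\sigma_j$ is at least $1/h$. So each $x$ satisfies this inequality for at most $h$ indices $j$. A polytope as in (a) has, for every $j$, a vertex satisfying it. Hence it has at least $K/h$ vertices.

For (b), take $f(x,z)=-\langle x,z\rangle$ and suppose that an algorithm always has expected excess risk at most $1/4$. On $n$ copies of $\theta_j$, its output satisfies $\langle x,\theta_j\rangle\ge1/2$ with probability at least $1/2$. By group privacy, the same event has probability at least $e^{-\varepsilon n}/2$ on the all-zero dataset. Summing over $j$ gives $Ke^{-\varepsilon n}/2\le h$, so $\varepsilon n\ge d^{0.9}$. ∎

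Part (c) holds because each gradient correlates with few vertices. For $\|y\|_*\le1$, let $\mathcal V(y)=\{v\in\mathcal V:\langle v,y\rangle\ge1/h\}$. Suppose this list contains $J$ of the points $\pm(h/d)\sigma_j$. Since $|y|^2\le d$, Cauchy–Schwarz applied to the sum of the corresponding signed $\sigma_j$ gives

$$
(Jd/h^2)^2\le d\big(Jd+J^2d/(2h^4)\big).
$$

Hence $J\le2h^4$, and $\#\mathcal V(y)\le3d$.

We run Frank–Wolfe with an exponential mechanism restricted to this list. The restriction follows the stability-based selection methods of [BNS13, CHS14].

**Algorithm 1** (Private Frank–Wolfe over short lists). Split $S$ into $T$ disjoint batches of size $n'=\lfloor n/T\rfloor$. Set $\lambda=\varepsilon n'/4$, $W=(12d/\delta)e^{\lambda/h+1}$ and $x_0=0$. For $t=0,\dots,T-1$:

1. Let $y$ be the average of $-\nabla f(x_t,z)$ over batch $t$.
2. Sample $v_t$ from $\mathcal V(y)\cup\{0\}$, with weight $e^{\lambda\langle v,y\rangle}$ on each $v\in\mathcal V(y)$ and weight $W$ on $0$.
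3. Set $x_{t+1}=(1-\gamma_t)x_t+\gamma_tv_t$, where $\gamma_t=2/(t+2)$.

Output $x_T$.

*Proof of (c). Privacy.* Each sample is used in one round, so it suffices to analyze Step 2. Changing one sample changes each score $\langle v,y\rangle$ by at most $2/n'$. A vertex that lies in only one of the two lists therefore has weight at most $e^{\lambda/h+\varepsilon/2}$. Such vertices have total probability at most $\delta/4$ in either run.

Conditioned on the common outcomes, which include $0$, the two distributions are within a factor $e^\varepsilon$ of each other. Thus $\Pr[\mathcal O]\le e^\varepsilon(\Pr'[\mathcal O]+\delta/4)+\delta/4$ for every event $\mathcal O$. This gives $(\varepsilon,\delta)$-DP.

*Accuracy.* Give $0$ the nominal score $s_0=\lambda^{-1}\log W\ge1/h$. The largest nominal score is then at least $\|y\|_*$. The exponential mechanism loses at most $\lambda^{-1}\log(3d+1)$ in expected nominal score, and true scores are within $s_0$ of nominal ones. Hence

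$$
\mathbb E[\langle v_t,y\rangle\mid y]\ge\|y\|_*-\frac1h-O\Big(\frac{\log(d/\delta)}{\varepsilon n'}\Big).
$$

Next, condition on $x_t$, and let $y_1,\dots,y_{n'}$ be the negative gradients in the batch. A vertex outside $\pm\bigcup_i\mathcal V(y_i)$ has $|\langle v,y_i\rangle|<1/h$ for all $i$. There are at most $6dn'$ other vertices. Symmetrization and the maximal inequality for Rademacher sums give

$$
\mathbb E\|y+\nabla F_{\mathcal D}(x_t)\|_*\le\frac2h+2\sqrt{\frac{2\log(6dn')}{n'}} .
$$

Let $\omega=\log(dn/\delta)/(\varepsilon n)$, which we may assume is at most $1$. By the last two displays, $v_t$ minimizes $\langle\nabla F_{\mathcal D}(x_t),\cdot\rangle$ over $\mathcal X$ up to an expected error $\zeta=O(1/h+\sqrt{T\omega}+T\omega)$.

By smoothness and convexity, the expected excess risks $\Delta_t$ of the iterates satisfy
$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\gamma_t\zeta+2\gamma_t^2.$$
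Induction gives $\Delta_T\le\zeta+8/(T+2)$. Taking $T=\lfloor\omega^{-1/3}\rfloor$ proves (c). ∎
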